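# Sharp Limits of Rounding-Free Semidefinite Programs for the Balanced Asymmetric Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery in the stochastic block model with two equal communities and logarithmic degrees, where the two intra-community densities may differ but are at least the inter-community density. Recovery is possible when the Chernoff–Hellinger divergence $\mathsf{IT}$ exceeds $1$. Gaudio and Prongpaophan showed that the standard semidefinite program (sym-SDP) misses this threshold, and conjectured that every SDP does.

We determine the worst-case loss for programs whose feasible set does not depend on the graph, whose objective is affine in the adjacency matrix, and whose unique optimizer must be a prescribed encoding of the communities. If the encoding depends only on the unordered bisection, the conjecture holds even with known parameters. All such programs fail for some parameters with $\mathsf{IT}$ arbitrarily close to $2$, while sym-SDP succeeds whenever $\mathsf{IT}>2$. If the encoding may depend on the labeling, an SDP tuned to the parameters reaches the threshold, but no single program does so for all parameters. The best guarantee for a single program is exactly $\mathsf{IT}>4-2\sqrt2\approx1.172$, and an explicit SDP attains it. The lower bounds hold for programs of any size.

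## 1 Introduction

The Stochastic Block Model (SBM) [1] generates a random graph whose edge probabilities are determined by hidden community labels. In the exact recovery problem, every label must be identified from the graph. Abbe and Sandon [2] showed that the information-theoretic threshold is $\mathsf{IT}=1$, where $\mathsf{IT}$ is the Chernoff–Hellinger divergence between the communities. They also gave an efficient algorithm that reaches the threshold without knowing the parameters [3].

Semidefinite programming can recover the communities in one step, with no rounding. For two symmetric communities, Abbe, Bandeira, and Hall [4] conjectured that an SDP reaches the threshold. This was proved by Hajek, Wu, and Xu [5] and by Bandeira [6]. The program of [5], called sym-SDP, does not use the values of the edge probabilities. Hajek, Wu, and Xu also gave a different optimal SDP for the planted dense subgraph model. Perry and Wein [7] treated several communities of unequal sizes with a common internal density.

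Gaudio and Prongpaophan [8] considered two equal communities with different internal densities. They showed that sym-SDP fails for some parameters with $\mathsf{IT}>1$, and proposed a replacement tuned to the parameters. When a natural dual certificate for the replacement broke down, they conjectured that there are feasible parameters at which every SDP fails. This leads to a quantitative question:

> *How close to the threshold can an SDP come in the asymmetric model?*

In this paper we answer the question for assortative parameters and rounding-free programs in which the graph enters only through an affine objective. The answer depends on what the optimizer encodes.

- If it encodes the unordered bisection, as $\sigma\sigma^\top$ does, then no program improves on sym-SDP except possibly in a boundary case. The worst-case loss is a factor of exactly $2$.
- If it encodes the labeling, then each feasible parameter triple is recovered by some SDP. However, there are two triples with $\mathsf{IT}>1.17$ such that no program recovers both. The best single program loses a factor of exactly $4-2\sqrt2$.

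### 1.1 Further related work

Several works show that particular SDPs fail where recovery is possible. Amini and Levina [9] did so for models that are not strongly assortative, and Hajek, Wu, and Xu [10] for small communities. Guo, Fang, and Lu [11] recently found the sharp tightness boundary of the multisection SDP with logarithmically many communities. Our lower bounds apply to all feasible sets and all affine objectives at once.

The closest general obstruction is due to Perry and Wein [7, Section 4.4]. They gave a three-community example in which no algorithm that is robust to the monotone adversary of Feige and Kilian [12] reaches the threshold. We do not assume robustness. Dhara, Gaudio, Mossel, and Sandon [13] used the geometry of degree profiles to limit spectral algorithms in the censored model. We take the picture of two clouds and a separating line from [13] and [8].

Our use of finitely many linear scores, and of a weak-signal limit, parallels the work of Abbe and Zheng [14] on linear decoders for compound channels. Our averaging argument is a probabilistic version of the summability obstruction for threshold functions [15]. The linear constraints in our SDP are those of Feige and Goemans [16]. Like Fei and Chen [17], we bound the objective at an arbitrary feasible point.

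**Notation.** The adjacency matrix is $A$. We write $\mathbf 1$ and $\mathbf J$ for the all-ones vector and matrix, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Logarithms are natural. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, with all parameters fixed.

**Organization.** Section 2 defines the model and the class of programs, and states the results. Section 3 contains the proofs. Section 4 discusses the assumptions.

## 2 Model and Main Results

Let $n$ be even. A *labeling* is a vector $\sigma\in\{\pm1\}^n$ with $\sigma^\top\mathbf 1=0$. Its communities are $C_1=\{i:\sigma_i=1\}$ and $C_2=\{i:\sigma_i=-1\}$, and its *bisection* is the pair $\{\sigma,-\sigma\}$.

Fix a triple $\theta=(\alpha_1,\alpha_2,\beta)$ of positive constants. Under $\mathbb P_{\sigma,\theta}$, edges appear independently, with probability $\alpha_a\log n/n$ inside $C_a$ and $\beta\log n/n$ across. We call $\theta$ *assortative* if $\min(\alpha_1,\alpha_2)\ge\beta$, and *strictly assortative* if the inequality is strict. The *mirror* of $\theta$ is $\bar\theta=(\alpha_2,\alpha_1,\beta)$, so that $\mathbb P_{\sigma,\bar\theta}=\mathbb P_{-\sigma,\theta}$. The divergence of [2] is

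$$
\mathsf{IT}(\theta)=\max_{t\in[0,1]}\frac12\Big[t\alpha_1+(1-t)\alpha_2+\beta-\alpha_1^t\beta^{1-t}-\alpha_2^{1-t}\beta^t\Big].\tag{1}
$$

The conjecture in [8] does not specify what counts as an SDP. We use the following class.

**Definition 1 (Program with $m$ targets).** For each even $n$, a program consists of:

- a set $\mathcal F_n$ that does not depend on $A$;
- an objective $f_n(A,X)$ that is affine in $A$ for each $X\in\mathcal F_n$;
- for each bisection, a list of $m$ points of $\mathcal F_n$ called its *targets*. Repetition within a list is allowed, and different bisections have disjoint lists.

The program *succeeds* if $f_n(A,\cdot)$ has a unique maximizer over $\mathcal F_n$ and this maximizer is a target of the true bisection.

Write $S_\theta(\sigma)$ for the success probability under $\mathbb P_{\sigma,\theta}$. The program *recovers* $\theta$ if $\mathbb E_\sigma S_\theta(\sigma)\to1$, where $\sigma$ is uniform. Failure probabilities below are also averaged over $\sigma$. Since $S_{\bar\theta}(\sigma)=S_\theta(-\sigma)$, a program recovers $\theta$ if and only if it recovers $\bar\theta$. A program is *invariant* if $S_\theta(\sigma)$ does not depend on $\sigma$, as happens when it treats all vertices alike.

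There is no restriction on the size or convexity of $\mathcal F_n$, and the program may be designed with particular parameters in mind. For example, sym-SDP maximizes $\langle A,Y\rangle$ subject to $Y\succeq0$, $Y_{ii}=1$, and $\langle\mathbf J,Y\rangle=0$. It has the single target $\sigma\sigma^\top$. The planted dense subgraph SDP of [5] and the SDP proposed in [8] have one target per labeling, so $m=2$. The same holds for sum-of-squares relaxations in the variables $\sigma_i$, of any degree, with an objective affine in $A$.

Our positive results use a one-parameter family. For $r\in[0,1)$, put $\kappa=\frac{1-r}{1+r}$ and define $\mathrm{SDP}(r)$ by

$$
\begin{aligned}
\max_{u,Y}\quad&\tfrac12\langle A,Y\rangle+\kappa\,\mathbf 1^\top Au\\
\text{subject to}\quad&\begin{pmatrix}1&u^\top\\u&Y\end{pmatrix}\succeq0,\qquad Y_{ii}=1,\qquad\langle\mathbf J,Y\rangle=0,\\
&|u_i+u_j|-1\le Y_{ij}\le1-|u_i-u_j|\qquad\text{for all }i,j.
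\end{aligned}\tag{2}
$$

Its two targets are $(\pm\sigma,\sigma\sigma^\top)$. It relaxes the problem of maximizing $E_1+rE_2$, where $E_a$ is the number of edges inside $C_a$. We define $\mathrm{SDP}(1)$ to be sym-SDP.

The *degree profile* $d_i\in\mathbb R^2$ of vertex $i$ lists its numbers of neighbors in $C_1$ and $C_2$, divided by $\log n$. Typical profiles in the two communities are close to $\mu_1=\frac12(\alpha_1,\beta)$ and $\mu_2=\frac12(\beta,\alpha_2)$. For $x\in[0,\infty)^2$ and $w\in\mathbb R^2$, let

$$
H(x\|\mu)=\sum_{b=1}^2\Big[x(b)\log\frac{x(b)}{\mu(b)}-x(b)+\mu(b)\Big],\qquad\ell_w(x)=w_1x(1)-w_2x(2).
$$

We measure how well the score $\ell_w$ separates the communities by

$$
I_w(\theta)=\inf\Big\{\max\big(H(x\|\mu_1),H(y\|\mu_2)\big):\ x,y\in[0,\infty)^2,\ \ell_w(x)\le\ell_w(y)\Big\}.\tag{3}
$$

**Theorem 1 (One target).** *Let $\theta$ be assortative.*

*(a) If $I_{(1,1)}(\theta)>1$, then sym-SDP recovers $\theta$. This holds whenever $\mathsf{IT}(\theta)>2$.*

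*(b) If $I_{(1,1)}(\theta)<1$, then every program with one target fails with probability at least $\frac12-o(1)$. Every invariant such program fails with probability $1-o(1)$.*

*(c) For every $c<2$, some strictly assortative $\theta$ has $\mathsf{IT}(\theta)>c$ and $I_{(1,1)}(\theta)<1$.*

**Theorem 2 (Two or more targets).**

*(a) Every assortative $\theta$ with $\mathsf{IT}(\theta)>1$ is recovered by $\mathrm{SDP}(r)$ for some $r$ depending on $\theta$.*

*(b) The single program $\mathrm{SDP}(\sqrt2-1)$ recovers every assortative $\theta$ with $\mathsf{IT}(\theta)>4-2\sqrt2$.*

*(c) Fix $m\ge1$ and $c<\sec^2\frac{\pi}{4m}$. There are $\lfloor m/2\rfloor+1$ strictly assortative triples, with a common $\beta$ and with $\mathsf{IT}>c$, such that no program with $m$ targets recovers all of them. For an invariant program, the largest of the failure probabilities tends to $1$.*

Since $\sec^2\frac\pi8=4-2\sqrt2$, part (c) shows that the constant in (b) is optimal among programs with two targets, and that two triples already witness this. It also shows that no fixed number of targets allows one program to reach the threshold everywhere.

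Both theorems rest on the following pair of results, which do not assume assortativity.

**Theorem 3 (Converse).** *Fix $m$ and a finite set $\Theta$ of triples. Suppose there are no vectors $w^{(1)},\dots,w^{(m)}$ such that $\max_lI_{w^{(l)}}(\theta)\ge1$ for every $\theta\in\Theta$. Then every program with $m$ targets satisfies*

$$
\mathbb E_\sigma\min_{\theta\in\Theta}S_\theta(\sigma)\to0.
$$

**Theorem 4 (Achievability).** *Let $r\in[0,1]$ and $\alpha_1\ge\alpha_2$. If $I_{(1,r)}(\theta)>1$, then $\mathrm{SDP}(r)$ recovers $\theta$.*

## 3 Proofs of Theorems 1–4

### 3.1 Proof Overview

The argument of [8] finds two vertices whose exchange increases the objective of sym-SDP. For an arbitrary program we cannot evaluate the effect of an exchange. We use a different fact: if the program returns the same point on several graphs, it also returns that point on their average.

Suppose no single score $\ell_w$ separates the communities for all the triples under consideration. We sample several graphs with the same labeling and give a few fixed vertices unusual degree profiles in each. These profiles are common enough that the program's success probability on each graph barely changes. We choose them so that, in the average graph, the special vertices of the two communities look the same. The program would then identify labels about which its input has no information. Hence each target can serve only triples that share a separating direction.

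In the weak-signal limit, an assortative triple corresponds to an angle in $[0,\pi/2]$, and a direction that is off by an angle $\delta$ loses a factor of $\cos^2\delta$. Covering this interval with $m$ directions gives the constant $\sec^2\frac{\pi}{4m}$. For the matching upper bounds, we show that (2) is tight whenever its score separates the communities with a margin, and that weak signal is the worst case.

### 3.2 Main Proof

Define the *clouds*

$$
\mathcal C_a(\theta)=\{x\in(0,\infty)^2:H(x\|\mu_a)<1\},\qquad a=1,2.
$$

They are open and nonempty. Let $\mathcal W(\theta)$ be the set of $w$ such that $\ell_w(x)>\ell_w(y)$ for all $x\in\mathcal C_1(\theta)$ and $y\in\mathcal C_2(\theta)$. Then

$$
I_w(\theta)\ge1\iff w\in\mathcal W(\theta).
$$

Points on the boundary of the quadrant do not affect this equivalence, since we can add the same small positive vector to $x$ and $y$. Call a set $\Theta'$ *incompatible* if $\bigcap_{\theta\in\Theta'}\mathcal W(\theta)=\emptyset$.

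The four lemmas in this subsection are proved in Section 3.3.

**Lemma 1.** *If $\Theta'$ is incompatible, there are triples $\theta_1,\dots,\theta_s\in\Theta'$, with $s\ge1$ and repetition allowed, and points $x_k\in\mathcal C_1(\theta_k)$, $y_k\in\mathcal C_2(\theta_k)$ such that $\sum_kx_k=\sum_ky_k$.*

Next fix $\theta$, points $x\in\mathcal C_1(\theta)$ and $y\in\mathcal C_2(\theta)$, and an integer $L\ge1$. For a set $T$ containing exactly $L$ vertices of each community, let $\mathbb Q_{\sigma,T}$ be the following law with independent edges.

- Pairs disjoint from $T$ are sampled as under $\mathbb P_{\sigma,\theta}$.
- There are no edges inside $T$.
- A vertex $i\in T$ is joined to $j\in C_b\setminus T$ with probability $2x(b)\log n/n$ if $i\in C_1$, and $2y(b)\log n/n$ if $i\in C_2$.

**Lemma 2.** *Let $T$ be uniform among such sets. Uniformly over $\sigma$ and over events $\mathcal E$ that do not depend on $T$,*

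$$
\mathbb E_T\big|\mathbb Q_{\sigma,T}(\mathcal E)-\mathbb P_{\sigma,\theta}(\mathcal E)\big|=o(1).
$$

**Proof of Theorem 3.** Let $R_l(\sigma)$ be the set of real symmetric zero-diagonal matrices $M$ for which the $l$-th target of $\{\pm\sigma\}$ is the unique maximizer of $f_n(M,\cdot)$. This set is defined by strict affine inequalities, so it is convex. The sets belonging to different bisections are disjoint.

We first show that, for every $l$ and every incompatible $\Theta'\subseteq\Theta$,

$$
\pi_n:=\mathbb E_\sigma\min_{\theta\in\Theta'}\mathbb P_{\sigma,\theta}\big(R_l(\sigma)\big)\to0.\tag{4}
$$

Take $(\theta_k,x_k,y_k)_{k\le s}$ from Lemma 1, fix $L$, and let $\mathbb Q^{(k)}_{\sigma,T}$ be the corresponding laws. Draw $\sigma$ uniformly, then $T$ uniformly, and then independent graphs $A^{(k)}\sim\mathbb Q^{(k)}_{\sigma,T}$. Put $\bar A=\frac1s\sum_kA^{(k)}$. Convexity, Lemma 2, and Jensen's inequality give, in turn,

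$$
\mathbb P\big(\bar A\in R_l(\sigma)\big)\ge\mathbb E_{\sigma,T}\prod_k\mathbb Q^{(k)}_{\sigma,T}\big(R_l(\sigma)\big)\ge\mathbb E_\sigma\prod_k\mathbb P_{\sigma,\theta_k}\big(R_l(\sigma)\big)-o(1)\ge\pi_n^s-o(1).
$$

For an upper bound, condition on $T$ and on the labels outside $T$. The restriction $\sigma|_T$ is uniform over $\binom{2L}{L}$ patterns, which give distinct bisections once $n>2L$.

Given $\sigma$, the entries of $s\bar A$ above the diagonal are independent. Only entries with exactly one endpoint in $T$ have a law that depends on $\sigma|_T$. For $i\in T$ and $j\in C_b\setminus T$, the entry is a sum of $s$ independent Bernoulli variables with total mean

$$
\frac{2\log n}{n}\sum_kx_k(b)=\frac{2\log n}{n}\sum_ky_k(b),
$$

whatever the label of $i$. Its law is within $O(\log^2n/n^2)$ in total variation of the Poisson law with that mean. There are at most $2Ln$ such entries. So the law of $\bar A$ is within $o(1)$ of a law $\nu$ that does not depend on $\sigma|_T$.

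The $\binom{2L}{L}$ sets $R_l(\sigma)$ are disjoint, so their $\nu$-probabilities sum to at most $1$. Therefore $\pi_n^s\le\binom{2L}{L}^{-1}+o(1)$. Letting $n\to\infty$ and then $L\to\infty$ proves (4).

Now fix $\sigma$ and assign each $\theta\in\Theta$ to an index $l$ with $\mathbb P_{\sigma,\theta}(R_l(\sigma))\ge S_\theta(\sigma)/m$. By hypothesis, one of the $m$ resulting classes is incompatible. Hence

$$
\min_{\theta\in\Theta}S_\theta(\sigma)\le m\sum_{l=1}^m\ \sum_{\substack{\Theta'\subseteq\Theta\\\text{incompatible}}}\ \min_{\theta\in\Theta'}\mathbb P_{\sigma,\theta}\big(R_l(\sigma)\big).
$$

The number of terms is fixed, and each has vanishing expectation by (4). ∎

We turn to achievability. Let $\sigma$ be the true labeling, let $\kappa=\frac{1-r}{1+r}$, and define

$$
g_i^\pm=\sigma_i\big[(A\sigma)_i\pm\kappa(A\mathbf 1)_i\big],\qquad D=\mathbf 1^\top A\sigma=2(E_1-E_2).
$$

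Let $B$ be the set of vertices whose profile is farther than $(\log n)^{-1/4}$ from the point $\mu_a$ of their own community. Put $C_a'=C_a\setminus B$.

**Lemma 3.** *Under the assumptions of Theorem 4, there are constants $\tau\in\mathbb R$ and $\eta>0$ such that the following hold with high probability.*

*(i) $\|A-\mathbb EA\|=O(\sqrt{\log n})$, all degrees are $O(\log n)$, and $|B|=o(n)$.*

*(ii) $D\ne0$ and $D=\big(\frac{\alpha_1-\alpha_2}4+o(1)\big)n\log n$.*

*(iii) $g_i^+-\tau\sigma_i\log n\ge2\eta\log n$ for all $i$.*

*(iv) If $\alpha_1=\alpha_2$, then also $g_i^-+\tau\sigma_i\log n\ge2\eta\log n$ for all $i$.*

**Proof of Theorem 4.** We work on the event of Lemma 3. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over feasible points.

*Step 1: The quadratic term.* Write a feasible $Y$ as the Gram matrix of unit vectors $v_1,\dots,v_n$. The constraint $\langle\mathbf J,Y\rangle=0$ says that $\sum_iv_i=0$. Define

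$$
\bar v=\frac1n\sum_i\sigma_iv_i,\qquad z_i=v_i-\sigma_i\bar v,\qquad e_i=\tfrac12\|z_i\|^2,\qquad\varepsilon=\frac1n\sum_ie_i,\qquad Z_{ij}=\langle z_i,z_j\rangle.
$$

Then $\sum_iz_i=\sum_i\sigma_iz_i=0$, so the $z_i$ sum to zero over each community. Also $\|\bar v\|^2=1-2\varepsilon$. Expanding $\|v_i\|^2=1$ gives $\sigma_i\langle\bar v,z_i\rangle=\varepsilon-e_i$. It follows that

$$
\sum_i\sigma_ie_i=0,\qquad\sigma_i\sigma_jY_{ij}=1-e_i-e_j+\sigma_i\sigma_jZ_{ij}.\tag{5}
$$

The matrix $\mathbb EA$ is a block-constant matrix minus a nonnegative diagonal matrix, so $\langle\mathbb EA,Z\rangle\le0$. Since $Z\succeq0$ has trace $2n\varepsilon$, Lemma 3(i) and (5) give

$$
\tfrac12\langle A,\sigma\sigma^\top-Y\rangle=\sum_i\sigma_i(A\sigma)_ie_i-\tfrac12\langle A,Z\rangle\ge\sum_i\sigma_i(A\sigma)_ie_i-o(n\varepsilon\log n).\tag{6}
$$

If $r=1$, the last sum equals $\sum_i(g_i^+-\tau\sigma_i\log n)e_i\ge2\eta n\varepsilon\log n$. Every maximizer then has $\varepsilon=0$, that is, $Y=\sigma\sigma^\top$. From now on let $r<1$, so that $\kappa>0$.

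*Step 2: Splitting the error between the two targets.* Choose the Gram representation to include a unit vector $v_0$ with $u_i=\langle v_0,v_i\rangle$. Put $\tilde u_i=\sigma_iu_i$ and $\bar u=\frac1n\sum_i\tilde u_i$. Then

$$
\sum_i\sigma_i\tilde u_i=0,\qquad\bar u=\langle v_0,\bar v\rangle\le\sqrt{1-2\varepsilon}\le1-\varepsilon.
$$

The last line of (2) is unchanged when $(u_i,Y_{ij})$ is replaced by $(\tilde u_i,\sigma_i\sigma_jY_{ij})$. With (5), it gives

$$
|\tilde u_i-\tilde u_j|\le e_i+e_j-\sigma_i\sigma_jZ_{ij}\le2-\tilde u_i-\tilde u_j.\tag{7}
$$

Averaging over $j$,

$$
|\tilde u_i-\bar u|\le e_i+\varepsilon\le2-\tilde u_i-\bar u.\tag{8}
$$

Write $[\,\cdot\,]_a$ for the average over $C_a'$. The $z_i$ sum to zero over $C_a$, so Cauchy–Schwarz gives $\|[z]_a\|^2\le2|B|n\varepsilon/|C_a'|^2=o(\varepsilon)$. Averaging the first inequality of (7) over $C_a'\times C_b'$ therefore yields

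$$
[\tilde u-e]_a\le[\tilde u+e]_b+o(\varepsilon),\qquad a,b\in\{1,2\}.\tag{9}
$$

Define

$$
\xi=\max\{-1,[\tilde u-e]_1,[\tilde u-e]_2\}\in[-1,1],\qquad h_i^\pm=\tfrac12\big(e_i\pm(\xi-\tilde u_i)\big).
$$

Since $[e]_a=O(\varepsilon)$ and $\bar u\ge-1$, inequality (8) gives $|\xi-\bar u|=O(\varepsilon)$. We obtain four properties.

- **(P1)** $h_i^++h_i^-=e_i$ and $\sum_i\sigma_ih_i^\pm=0$.
- **(P2)** $[h^\pm]_a\ge-o(\varepsilon)$. For $h^+$ this follows from the definition of $\xi$. For $h^-$ it follows from (9) and $\tilde u_i+e_i\ge-1$.
- **(P3)** $-O(\varepsilon)\le h_i^\pm\le e_i+O(\varepsilon)$, by the first inequality of (8).
- **(P4)** $h_i^-\le1-\xi+O(\varepsilon)$, by the second inequality of (8). Moreover, $\sum_ih_i^-=\frac n2(\varepsilon+\bar u-\xi)\le\frac n2(1-\xi)$.

Let $\Gamma$ be the objective value of the better target minus that of $(u,Y)$. The better target has value $\frac12\sigma^\top A\sigma+\kappa|D|$. Substituting $e_i=h_i^++h_i^-$ and $\tilde u_i=\xi-h_i^++h_i^-$, and using (6), we get

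$$
\Gamma\ge\sum_ig_i^+h_i^++\sum_ig_i^-h_i^-+\kappa(|D|-\xi D)-o(n\varepsilon\log n).\tag{10}
$$

*Step 3: Bounding the two sums.* Suppose that weights satisfy $0\le q_i\le O(\log n)$ and that, on each $C_a'$, the ratio $q_i/\log n$ is uniformly within $o(1)$ of a nonnegative constant. Then

$$
\sum_iq_ih_i^\pm\ge-o(n\varepsilon\log n).\tag{11}
$$

Indeed, the vertices of $B$ contribute at least $-O(|B|\varepsilon\log n)$ by (P3). On $C_a'$, replacing $q_i/\log n$ by its constant costs $o(\log n)\sum_i|h_i^\pm|=o(n\varepsilon\log n)$, again by (P3). Then (P2) applies.

Take $q_i=g_i^+-\tau\sigma_i\log n-\eta\log n$. By Lemma 3(iii), (11), and (P1),

$$
\sum_ig_i^+h_i^+\ge\eta\log n\sum_ih_i^+-o(n\varepsilon\log n).\tag{12}
$$

We claim that also

$$
\sum_ig_i^-h_i^-+\kappa(|D|-\xi D)\ge\eta\log n\sum_ih_i^--o(n\varepsilon\log n).\tag{13}
$$

If $\alpha_1=\alpha_2$, this follows in the same way from Lemma 3(iv), since $|D|\ge\xi D$.

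Suppose $\alpha_1>\alpha_2$. Put

$$
\delta=\frac{\kappa(\alpha_1-\alpha_2)}4>0,\qquad\gamma=\frac{\alpha_1+\alpha_2-2\beta}4+\delta,\qquad N=\sum_ih_i^-.
$$

The limiting values of $g_i^+/\log n$ on $C_1'$ and $C_2'$ average to $\gamma$, so Lemma 3(iii) gives $\gamma\ge2\eta$. The limiting values of $g_i^-/\log n$ average to $\gamma-2\delta$.

By (P3) and (P4), $|h_i^-|\le1-\xi+O(\varepsilon)$. We may therefore replace every $g_i^-/\log n$, including those with $i\in B$, by the limiting value for its community. The total error is $o(n)(1-\xi+\varepsilon)$. By (P1), each community carries half of $N$. Using Lemma 3(ii),

$$
\frac1{\log n}\Big[\sum_ig_i^-h_i^-+\kappa(|D|-\xi D)\Big]-\eta N\ge(\gamma-\eta-2\delta)N+\delta n(1-\xi)-o(n)(1-\xi+\varepsilon).
$$

We have $-o(n\varepsilon)\le N\le\frac n2(1-\xi)$, by (11) with $q_i=\log n$ and by (P4). If $\gamma-\eta\ge2\delta$, the first two terms on the right sum to at least $\delta n(1-\xi)-o(n\varepsilon)$. Otherwise they sum to at least $\frac12(\gamma-\eta)n(1-\xi)$. In both cases they absorb the term $o(n)(1-\xi)$, which proves (13).

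Combining (10), (12), and (13) gives $\Gamma\ge(\eta-o(1))n\varepsilon\log n$. So every maximizer has $\varepsilon=0$, which means $Y=\sigma\sigma^\top$ and $u=\bar u\sigma$. Its value is $\frac12\sigma^\top A\sigma+\kappa D\bar u$. Since $\kappa D\ne0$, we must have $\bar u=\operatorname{sign}(D)$. ∎

The last ingredient compares $I_w$ with $\mathsf{IT}$. Write $\psi_a=\log(\alpha_a/\beta)$.

**Lemma 4.** *Let $\alpha_1\ge\alpha_2\ge\beta$. If $r\in[0,1]$ and $r\psi_1=\psi_2$, then $I_{(1,r)}(\theta)\ge\mathsf{IT}(\theta)$. For every $r\in(0,1]$,*

$$
I_{(1,r)}(\theta)\ge\min\Big\{\frac1{1+r^2},\ \frac{(1+r)^2}{2(1+r^2)}\Big\}\,\mathsf{IT}(\theta).
$$

**Proof of Theorems 1 and 2.**

*Upper bounds.* By mirroring, assume $\alpha_1\ge\alpha_2$. The minimum in Lemma 4 equals $1/2$ at $r=1$, and equals $1/(4-2\sqrt2)$ at $r=\sqrt2-1$. Theorem 4 now gives Theorems 1(a) and 2(b). Taking $r=\psi_2/\psi_1$ gives Theorem 2(a).

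*Theorem 1(b).* Suppose $w\in\mathcal W(\theta)\cap\mathcal W(\bar\theta)$. Mirroring exchanges the two clouds and the two coordinates, so $(w_2,w_1)\in\mathcal W(\theta)$. The set $\mathcal W(\theta)$ is closed under addition and positive scaling, so it contains $(w_1+w_2)(1,1)$. Testing this vector on $x=\mu_1$ and $y=\mu_2$ gives

$$
(w_1+w_2)(\alpha_1+\alpha_2-2\beta)>0.
$$

By assortativity $w_1+w_2>0$, and hence $I_{(1,1)}(\theta)\ge1$.

Thus $I_{(1,1)}(\theta)<1$ makes $\{\theta,\bar\theta\}$ incompatible. Theorem 3 gives $\mathbb E_\sigma\min\{S_\theta(\sigma),S_\theta(-\sigma)\}\to0$. For an invariant program this says $S_\theta\to0$. In general it gives $\mathbb E_\sigma S_\theta(\sigma)\le\frac12+o(1)$, because the sum of two probabilities is at most $1$ plus their minimum.

*Theorems 1(c) and 2(c).* Fix $c'$ with $\max(c,1)<c'<\sec^2\frac\pi{4m}$. For an angle $\phi$ and a large constant $\beta$, let

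$$
\theta_\phi=\big(\beta+4\sqrt{c'\beta}\cos\phi,\ \ \beta+4\sqrt{c'\beta}\sin\phi,\ \ \beta\big).
$$

When $\alpha-\beta=O(\sqrt\beta)$, Taylor expansion gives, uniformly in $t$,

$$
t\alpha+(1-t)\beta-\alpha^t\beta^{1-t}=\frac{t(1-t)(\alpha-\beta)^2}{2\beta}+O(\beta^{-1/2}).
$$

Hence $\mathsf{IT}(\theta_\phi)=c'+O(\beta^{-1/2})$.

For $w=(\cos\omega,\sin\omega)$ we have $\ell_w(\mu_1)-\ell_w(\mu_2)=2\sqrt{c'\beta}\cos(\phi-\omega)$. Put $h=\sqrt{c'\beta}\max\{\cos(\phi-\omega),0\}$. The points $x=\mu_1-h(w_1,-w_2)$ and $y=\mu_2+h(w_1,-w_2)$ are feasible in (3). Both $H(x\|\mu_1)$ and $H(y\|\mu_2)$ equal $h^2/\beta+O(\beta^{-1/2})$. So, uniformly in $\phi$ and $\omega$,

$$
I_w(\theta_\phi)\le c'\max\{\cos(\phi-\omega),0\}^2+O(\beta^{-1/2}).\tag{14}
$$

Choose $0<\Delta<\frac\pi{2m}$ with $c'\cos^2(\Delta/2)<1$, and set

$$
\phi_j=\frac\pi4+\Big(j-\frac m2\Big)\Delta\in\Big(0,\frac\pi2\Big),\qquad j=0,\dots,m.
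$$

Fix $\beta$ sufficiently large. The triples $\theta_{\phi_j}$ are strictly assortative and have $\mathsf{IT}>c$. By (14), $I_w(\theta_{\phi_j})\ge1$ requires $\omega$ to be at angular distance less than $\Delta/2$ from $\phi_j$. Each direction therefore serves at most one of the $m+1$ triples, and Theorem 3 applies to them.

Since $\theta_{\phi_{m-j}}$ is the mirror of $\theta_{\phi_j}$, the triples with $j\le m/2$ prove Theorem 2(c). For $m=1$, the angle $\pi/4$ is at distance exactly $\Delta/2$ from $\phi_0$. So $I_{(1,1)}(\theta_{\phi_0})<1$, which proves Theorem 1(c). ∎

### 3.3 Proofs of Helper Lemmas

**Proof of Lemma 1.** The set

$$
U=\{x-y:\ \theta\in\Theta',\ x\in\mathcal C_1(\theta),\ y\in\mathcal C_2(\theta)\}
$$

is open, and so is its convex hull. If the hull missed the origin, some $\ell_w$ would be positive on all of $U$, contradicting incompatibility. Hence $\sum_j\lambda_jz_j=0$ for finitely many $z_j\in U$ and $\lambda_j>0$.

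Replace each $\lambda_j$ by a nearby positive rational $\lambda_j'$, and replace $z_j$ by $(\lambda_j/\lambda_j')z_j$. The new points lie in $U$ because $U$ is open. Clearing denominators and repeating points gives an unweighted sum of elements of $U$ that equals zero. ∎

**Proof of Lemma 2.** By symmetry we may fix $\sigma$. Write $\mathbb P=\mathbb P_{\sigma,\theta}$. Let $\mathbb Q_T'$ agree with $\mathbb Q_{\sigma,T}$, except that pairs inside $T$ are sampled as under $\mathbb P$. The two laws differ by $O(\log n/n)$ in total variation, so it suffices to treat $\mathbb Q_T'$. Its likelihood ratio with respect to $\mathbb P$ is

$$
\Lambda_T=\prod_{i\in T}\Lambda_{T,i},\qquad\Lambda_{T,i}=\prod_{j\notin T}\lambda_{ij}(A_{ij}).
$$

Each single-pair ratio $\lambda_{ij}$ is bounded by a constant, has mean $1$ under $\mathbb P$, and satisfies $\lambda_{ij}(0)=1+O(\log n/n)$.

Under $\mathbb Q_T'$, the profile of $i\in T$ converges in probability to $x$ or $y$, according to its community. So $\log\Lambda_{T,i}/\log n$ converges to $H(x\|\mu_1)$ or $H(y\|\mu_2)$. Choose $\rho<1$ larger than both, and let

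$$
\tilde\Lambda_T=\Lambda_T\cdot\mathbb 1\{\Lambda_{T,i}\le n^\rho\text{ for all }i\in T\}.
$$

Then $\mathbb E_{\mathbb P}\tilde\Lambda_T=1-o(1)$.

If $|T\cap T'|=k$, then

$$
\tilde\Lambda_T\tilde\Lambda_{T'}\le n^{\rho k}\,\Lambda_T\prod_{i\in T'\setminus T}\Lambda_{T',i}.
$$

On the right, each vertex pair carries at most one factor, apart from the at most $4L^2$ pairs between $T\setminus T'$ and $T'\setminus T$. Each of those carries two factors, whose product has mean $1+O(\log n/n)$. By independence,

$$
\mathbb E_{\mathbb P}\big[\tilde\Lambda_T\tilde\Lambda_{T'}\big]\le(1+o(1))n^{\rho k}.
$$

For independent uniform $T$ and $T'$, an overlap of size $k$ has probability $O(n^{-k})$. Therefore, uniformly over functions $\chi$ of $T$ with values in $[0,1]$,

$$
\operatorname{Var}_{\mathbb P}\Big(\mathbb E_T\big[\chi(T)\tilde\Lambda_T\big]\Big)\le o(1)+\sum_{k=1}^{2L}O\big(n^{(\rho-1)k}\big)=o(1).
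$$

Since $\mathbb E_{\mathbb P}|\Lambda_T-\tilde\Lambda_T|=o(1)$, it follows that $\mathbb E_{\mathbb P}\big|\mathbb E_T[\chi(T)(\Lambda_T-1)]\big|=o(1)$. Integrating over $\mathcal E$ gives

$$
\Big|\mathbb E_T\big[\chi(T)\big(\mathbb Q_T'(\mathcal E)-\mathbb P(\mathcal E)\big)\big]\Big|=o(1).
$$

Apply this with $\chi$ equal to the indicator of $\{T:\mathbb Q_T'(\mathcal E)>\mathbb P(\mathcal E)\}$, and then with the indicator of its complement. ∎

**Proof of Lemma 3.** We use [5, Theorem 5]. It states that a symmetric zero-diagonal matrix with independent $[0,1]$-valued entries above the diagonal, of mean at most $p$, satisfies $\|A-\mathbb EA\|=O(\sqrt{np})$ with high probability. It requires $c_0\log n/n\le p\le1-c_1$ for constants $c_0,c_1>0$. This gives the first part of (i).

The degree bound follows from Chernoff's inequality and a union bound. By Chebyshev's inequality, each vertex lies in $B$ with probability $O((\log n)^{-1/2})$. Markov's inequality then gives $|B|\le n(\log n)^{-1/4}$ with high probability.

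For (ii), $E_1$ and $E_2$ are independent binomial variables with means $(1+o(1))\alpha_an\log n/8$. They concentrate around these means. Their variances diverge, so $\mathbb P(E_1=E_2)\to0$.

For (iii), let $w=(1,r)$ and fix $1<\rho<I_w(\theta)$. The sets $\{x\in[0,\infty)^2:H(x\|\mu_a)\le\rho\}$, for $a=1,2$, are compact. By (3), the minimum of $\ell_w$ on the first is strictly greater than its maximum on the second.

The inequality $\mathbb P(\mathrm{Bin}(M,p)=k)\le(eMp/k)^ke^{-p(M-k)}$ shows that, for $i\in C_a$ and uniformly over bounded $x$,

$$
\mathbb P(d_i=x)\le(1+o(1))\,n^{-H(x\|\mu_a)}.
$$

Only $O(\log^2n)$ profiles are consistent with the degree bound. A union bound shows that, with high probability, $H(d_i\|\mu_a)\le\rho$ for every $i\in C_a$ and both values of $a$. So the values $\ell_w(d_i)$ on the two communities are separated by a fixed interval. Since $g_i^+=\sigma_i(1+\kappa)\ell_w(d_i)\log n$, this proves (iii).

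If $\alpha_1=\alpha_2$, the graph has the same law under $\sigma$ and $-\sigma$. Replacing $\sigma$ by $-\sigma$ turns $g_i^+$ into $g_i^-$, so (iv) follows from (iii). ∎

**Proof of Lemma 4.** For $t\in[0,1]$, define

$$
K_t(z)=\int_0^z2e^{(t-1/2)v}\sinh(v/2)\,dv,\qquad\Phi_t(\lambda;\psi)=\int_\psi^\lambda e^{tv}(1-e^{\psi-v})\,dv=e^{t\psi}K_t(\lambda-\psi).
$$

We will use three elementary facts.

- $K_{1-t}(z)=K_t(-z)$.
- $\Phi_t(\lambda;\psi)\ge0$, and it decreases when either argument moves toward the other.
- For $t\ge\frac12$, the ratio $K_t'(z)/z$ increases on $z>0$. Hence $K_t(az)\le a^2K_t(z)$ for $z\ge0$ and $a\in[0,1]$.

*Step 1: A lower bound on $I_{(1,r)}$.* For every $q\in\mathbb R^2$,

$$
H(x\|\mu)\ge\sum_b\big[q_bx(b)-\mu(b)(e^{q_b}-1)\big].
$$

Let $x,y$ be feasible in (3) for $w=(1,r)$, and let $\lambda\ge0$. Apply this inequality to $x$ with $q=-(1-t)\lambda(1,-r)$, and to $y$ with $q=t\lambda(1,-r)$. Average the two bounds with weights $t$ and $1-t$. The terms involving $x$ and $y$ add up to $t(1-t)\lambda(\ell_w(y)-\ell_w(x))\ge0$. What remains is

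$$
I_{(1,r)}(\theta)\ge\frac t2\Big[\alpha_1\big(1-e^{-(1-t)\lambda}\big)+\beta\big(1-e^{(1-t)r\lambda}\big)\Big]+\frac{1-t}2\Big[\beta\big(1-e^{t\lambda}\big)+\alpha_2\big(1-e^{-tr\lambda}\big)\Big].
$$

Define

$$
V_t(\psi_1,\psi_2)=\Phi_t(0;\psi_1)+\Phi_{1-t}(0;\psi_2),\qquad W_t(\psi_1,\psi_2)=\min_{\lambda\ge0}\big[\Phi_t(\lambda;\psi_1)+\Phi_{1-t}(r\lambda;\psi_2)\big].
$$

Evaluating the integrals and optimizing over $\lambda$, the bound above and (1) become

$$
I_{(1,r)}(\theta)\ge\frac{\beta t(1-t)}2(V_t-W_t),\qquad\mathsf{IT}(\theta)=\max_t\frac{\beta t(1-t)}2V_t.\tag{15}
$$

If $r\psi_1=\psi_2$, then $\lambda=\psi_1$ gives $W_t=0$. This proves the first assertion.

For $t\ge\frac12$, the function

$$
\Phi_t(0;\psi)-\Phi_{1-t}(0;\psi)=\int_0^\psi\big(e^{tv}-e^{(1-t)v}\big)\big(e^{\psi-v}-1\big)\,dv
$$

is nondecreasing in $\psi\ge0$. Since $\psi_1\ge\psi_2$, we get $V_t\ge V_{1-t}$. So the maximum in (15) is attained at some $t\ge\frac12$. Fix this $t$ and drop it from $V$ and $W$. It remains to show that, for $r\in(0,1]$,

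$$
W\le\max\Big\{\frac{r^2}{1+r^2},\ \frac{(1-r)^2}{2(1+r^2)}\Big\}V.\tag{16}
$$

*Step 2: Reduction to two cases.* The minimizing $\lambda$ lies between $\psi_1$ and $\psi_2/r$. If one of these endpoints moves toward the other, $W$ does not increase. To see this, keep the old $\lambda$ if it still lies between them. Otherwise set $\lambda$ equal to the moved endpoint, which makes one term zero and decreases the other. Therefore

$$
W(\psi_1,\psi_2)\le\begin{cases}W(\psi_1,0)&\text{if }\psi_2\le r\psi_1,\\W(\psi_2,\psi_2)&\text{if }\psi_2\ge r\psi_1.\end{cases}
$$

Since $V$ is nondecreasing in both arguments, it suffices to prove (16) at the points $(\psi,0)$ and $(\psi,\psi)$, with $\psi>0$.

*Step 3: The case $(\psi,0)$.* Let $p(\lambda)=\int_0^\lambda e^{-(1-t)v}\,dv$. Then

$$
\Phi_t(0;\psi)-\Phi_t(\lambda;\psi)=(e^\psi-1)p(\lambda)-K_t(\lambda).
$$

In particular, $V=(e^\psi-1)p(\psi)-K_t(\psi)$. Also $\Phi_{1-t}(r\lambda;0)=K_{1-t}(r\lambda)\le K_t(r\lambda)\le r^2K_t(\lambda)$. Thus, for every $\lambda\ge0$,

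$$
V-W\ge(e^\psi-1)p(\lambda)-(1+r^2)K_t(\lambda).
$$

Regarded as a function of $p$, the quantity $K_t$ has derivative $e^{\lambda(p)}-1$. This derivative vanishes at $p=0$ and is convex, because $\lambda(p)$ is the inverse of an increasing concave function. So multiplying $p$ by $a\in[0,1]$ multiplies $K_t$ by at most $a^2$. Choosing $\lambda$ with $p(\lambda)=p(\psi)/(1+r^2)$ gives $V-W\ge V/(1+r^2)$, which implies (16).

*Step 4: The case $(\psi,\psi)$.* Put $\zeta=t-\frac12\ge0$ and $K=K_{1/2}$. Then

$$
V=e^{\psi/2}\int_0^\psi2\cosh\big(\zeta(\psi-v)\big)\cdot2\sinh(v/2)\,dv\ge2e^{\psi/2}K(\psi).
$$

Let $b_1=e^{-\zeta\psi/r}$, $b_2=e^{\zeta r\psi}$, and $M=r^2b_1+b_2$. The inequality $e^z\ge1+z$ gives $M\ge1+r^2$. Set

$$
z_1=\frac{rb_1(1-r)\psi}M,\qquad z_2=\frac{b_2(1-r)\psi}M,\qquad\lambda=\psi+z_1.
$$

Then $z_1,z_2\in[0,\psi]$ and $r\lambda=\psi-z_2$, so $\psi\le\lambda\le\psi/r$. Since $K_t(z)\le e^{\zeta z}K(z)$ for $z\ge0$,

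$$
\Phi_t(\lambda;\psi)\le e^{\psi/2}e^{\zeta\lambda}K(z_1)\le e^{\psi/2}\frac{K(z_1)}{b_1},\qquad\Phi_{1-t}(r\lambda;\psi)\le e^{\psi/2}e^{-\zeta r\lambda}K(z_2)\le e^{\psi/2}\frac{K(z_2)}{b_2}.
$$

Finally, $K(z)\le(z/\psi)^2K(\psi)$ on $[0,\psi]$. Hence

$$
W\le\frac{e^{\psi/2}K(\psi)}{\psi^2}\Big(\frac{z_1^2}{b_1}+\frac{z_2^2}{b_2}\Big)=e^{\psi/2}K(\psi)\frac{(1-r)^2}M\le\frac{(1-r)^2}{2(1+r^2)}V.
$$

This proves (16). ∎

## 4 Discussion

Within Definition 1 and for assortative parameters, the conjecture of [8] has three readings. It is true when the target depends only on the bisection. It is false when the target may depend on the labeling and the program is chosen after the parameters. It is true again, for any fixed number of targets, when the program is chosen first. The obstruction is not computational, since Theorem 3 also applies to exact optimization over all labelings.

The lower bounds do not cover methods that round the optimizer, put the graph into the constraints, or tune the objective using parameters estimated from the graph. Some restriction on how the optimizer is read is unavoidable. The linear program that maximizes $\sum_{i<j}(2A_{ij}-1)X_{ij}$ over the unit cube returns the graph itself, so with unrestricted decoding it simulates every estimator. On the positive side, Theorem 4 concerns (2), and we make no claim that the SDP proposed in [8] is tight.

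Assortativity cannot simply be dropped from Theorem 2(b). Fix any $c'>1$, and use the triples $\theta_\phi$ with $\phi$ ranging over a fine grid on the whole circle. For large $\beta$, inequality (14) shows that a direction $\omega$ serves only angles with $\cos(\phi-\omega)\ge(2c')^{-1/2}$. These form an arc shorter than $\pi$, and two such arcs cannot cover a sufficiently fine grid. By Theorem 3, no program with two targets comes within any constant factor of the threshold over all positive triples.

The bound $\sec^2\frac\pi{4m}$ is attained for $m=1$ and $m=2$. We leave open the optimal constant for $m\ge3$.
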